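# Repeatable Training of Deep Networks Uses Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network at a stationary point of its loss is calibrated on its own gradient features, and freezing those features makes retraining repeatable. We prove a converse. Fix a finite instance space and an architecture with $p$ parameters, and consider any randomized learner that returns nearly stationary points, minima or not. Then one of two things happens. Either there is a locally separating set of data distributions near which independent runs disagree at least half the time, at arbitrarily large sample sizes, or the learner asymptotically minimizes the loss over a class of models fixed before the data are seen. For least squares this class is a convex subset of an affine model with $p$ features. For logistic and Poisson regression, a linear function of $p$ fixed features gives the direction in which every prediction moves. Consequently, the number of parameters needed to learn a concept class in a calibrated and repeatable way is exactly its sign rank. Parities on $d$ bits need $2^{d/2}$ parameters, while $d+2$ suffice if either requirement is dropped. The threshold one half is sharp.

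## 1 INTRODUCTION

Deep networks are valued for adapting their features to the data. Linear models are valued for giving the same answer when they are trained again. A system that is continually retrained needs both properties.

Zinkevich, Davies and Schuurmans [20] addressed this need through *generated features*, the derivatives of a network's output with respect to its parameters, now familiar from the neural tangent kernel [17]. They showed that a stationary network is calibrated on these features. For homogeneous networks they also showed that the features of any ordered cut are *holographic*: an optimal linear model over them reproduces the network on the training data. Their proposal for repeatable retraining is to freeze the generated features and refit the linear model.

This gives up all further feature learning, and it is natural to hope for something better. A deep network has many stationary points. Perhaps a careful choice of initialization, optimizer or tie-breaking could select among them repeatably, while still letting the features follow the data. We show that, in the large-sample limit, no such selection exists. Every calibrated and repeatable learner solves a convex problem over fixed features, in a sense made precise in Theorem 14. When the weights stay bounded, these features are the generated features of a single network.

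The closest earlier results concern optimal models. Kainen, Kůrková and Vogt [18] studied obstructions to continuous best and near-best approximation. Christof [9] proved that the global minimizers of the squared loss of a deep network depend discontinuously on the labels whenever some labels are unrealizable. Both belong to the tradition of the Bunt–Motzkin theorem, which says that a closed Euclidean set with unique nearest points is convex. Charles and Papailiopoulos [6] gave a nonconvex example on which gradient descent is unstable. These results leave an algorithm free to choose other stationary points. We allow every algorithm and every stationary point, and optimality over a fixed class appears as a conclusion.

Topological limits on replicability were found by Chase, Moran and Yehudayoff [7] and Dixon et al. [11], and have since been compared with sign rank [2]. That work asks an accurate learner to return *identical* hypotheses. We ask only for nearby predictions, which linear regression achieves in every dimension, and our main theorem assumes no accuracy. On the positive side, Eaton et al. [13] show that nearly optimal networks agree more closely as the architecture grows. We determine when more data can bring agreement to a fixed architecture. Finally, Chen, Liang and Wang [8] show that ordinary SGD can learn classes whose sign rank is superpolynomial in the network size. Our results show that learning beyond the sign rank is incompatible with being both calibrated and repeatable.

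## 2 CALIBRATION AND REPEATABILITY

Consider least squares on two equally likely instances with mean labels $(y_1,y_2)$, and a model that may be nonzero on only one of them. The best model is $(y_1,0)$ or $(0,y_2)$, according to which label is larger in magnitude. Near the lines $|y_1|=|y_2|$, sampling noise decides the outcome.

A learner can avoid this and stay calibrated by always returning $(y_1,0)$. It is then doing linear regression on a feature chosen in advance. We will show that this is what always happens, however complicated the set of stationary points may be.

The mechanism is *self-labeling*. Add examples whose labels equal the current model's predictions. They contribute no gradient, so the model stays stationary. We prove that a continuous selection of stationary points can never abandon the model during this process. Comparing a heavily self-labeled data set with any other data set then shows that the learner always picks the best of all the models it ever returns. Continuity forces that collection of models to be convex in a suitable sense, and a convex collection is controlled by its tangent space at one point.

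## 3 FORMALISM

### 3.1 EXPONENTIAL FAMILIES AND PROBLEMS

Let $X$ be a set of $m<\infty$ instances. For a larger instance space, our results apply to each finite subset. A model is identified with its vector of outputs $\theta\in\mathbf R^X$, and $|\cdot|$ is the Euclidean norm.

As in [20], labels come from a one-dimensional exponential family with natural parameter space $\mathbf R$. Its log-partition function $A$ is smooth with $A''>0$. The mean function $\mu=A'$ maps $\mathbf R$ onto an open interval $I$, and the loss is $\ell(y,u)=A(u)-yu$. Least squares, logistic regression and Poisson regression have $A(u)=u^2/2$, $\ln(1+e^u)$ and $e^u$.

A **problem** is a pair $P=(a,s)\in\mathbf R^X\times\mathbf R^X$ with $a_x>0$ and $s_x/a_x\in I$ for all $x$. Problems form an open convex cone $\mathcal P\subseteq\mathbf R^{2m}$. To sample from $P$, draw $x$ with probability proportional to $a_x$, then draw a label with mean $s_x/a_x$. The **empirical problem** $\hat P$ of a sample of size $N$ records the counts and label sums divided by $N$. Up to rescaling, it converges to $P$ in probability, uniformly on compact sets.

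With $\lambda(\theta)=((A(\theta_x))_x,-\theta)$, the loss and residual of a model are
$$L_P(\theta)=\sum_x \big(a_xA(\theta_x)-s_x\theta_x\big)=\langle P,\lambda(\theta)\rangle,\qquad r_P(\theta)=\big(a_x\mu(\theta_x)-s_x\big)_x .$$
The loss tends to infinity with $|\theta|$, uniformly for $P$ in a compact set.

### 3.2 MODEL FAMILIES

**Definition 1** *A **tame family** with $p$ parameters is a locally Lipschitz map $F:\mathbf R^p\to\mathbf R^X$ such that $F$ and $A$ are definable in a common o-minimal structure on the real field.*

By Wilkie's theorem [19], this covers finite networks built from linear maps, products, relu, max pooling, sigmoid, tanh and softmax, with any pattern of shared or fixed weights. Homogeneity is not needed.

Let $\mathcal J(w)$ be the set of $m\times p$ matrices whose row $x$ lies in the Clarke subdifferential of $F_x$ at $w$. Where $F$ is continuously differentiable, $\mathcal J(w)$ contains only the Jacobian. The columns of $J\in\mathcal J(w)$ are the **generated features**. The equation $J^\top r_P(F(w))=0$ says that the network is calibrated on all of them.

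**Definition 2** *A model $\theta$ is **$\epsilon$-calibrated on $P$** if there are $Q\in\mathcal P$, $w\in\mathbf R^p$ and $J\in\mathcal J(w)$ with*
$$|Q-P|+|F(w)-\theta|+(1+|w|)\,\big|J^\top r_Q(F(w))\big|\le\epsilon .$$

The factor $1+|w|$ prevents a gradient from being made small merely by inflating the weights. It is the usual normalization for asymptotic critical values [10].

### 3.3 LEARNERS

A **learner** is any randomized map from samples to models. We write $\hat\theta_N$ for its output on $N$ examples. Throughout, $N$ may be restricted to any infinite set of sample sizes.

**Definition 3** *A learner is **calibrated** if for each compact $K\subset\mathcal P$ there is a $B$ such that, for every $\epsilon>0$,*
$$\inf_{P\in K}\Pr\nolimits_P\big(|\hat\theta_N|\le B\text{ and }\hat\theta_N\text{ is $\epsilon$-calibrated on }P\big)\to1 .$$

Calibration on the training sample suffices, since $Q$ may be the rescaled empirical problem. The bound $B$ concerns outputs only. It holds whenever the training loss is at most that of some fixed model.

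**Definition 4** *A learner is **repeatable at $P$** if for every $\epsilon>0$ there are a neighborhood $U$ of $P$ and an $N_0$ such that*
$$\Pr\nolimits_Q\big(|\hat\theta_N-\hat\theta'_N|\le\epsilon\big)>\tfrac12\qquad\text{for all }Q\in U,\ N\ge N_0,$$
*where the two runs use independent samples and seeds. Let $Z$ be the set of problems at which it is not repeatable.*

We will tolerate failures, provided that a drifting data distribution can go around them.

**Definition 5** *A set $Z\subseteq\mathcal P$ is **thin** if $U\setminus Z$ is nonempty and connected for every open ball $U\subseteq\mathcal P$.*

Every set of zero $(2m-1)$-dimensional Hausdorff measure is thin. A set that is not thin contains a ball or separates one.

Proofs are in the appendices.

## 4 STATIONARY PREDICTIONS

Fix a tame family. Let $\Gamma$ be the set of pairs $(P,\theta)$ such that $\theta$ is $\epsilon$-calibrated on $P$ for every $\epsilon>0$, and let $\Gamma_P$ be its fiber over $P$. The set $\Gamma$ is definable and closed in $\mathcal P\times\mathbf R^X$. It includes the predictions of saddle points, of nonsmooth stationary points, and of stationary points at infinity.

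**Lemma 6** *Along any definable $C^1$ curve $(P(t),\theta(t))$ in $\Gamma$,*
$$\frac{d}{dt}L_{P(t)}(\theta(t))=\langle\dot P(t),\lambda(\theta(t))\rangle .$$

Stationary weights often come in continuous families. Their predictions rarely do.

**Lemma 7** *There is a relatively closed definable set $Y\subset\mathcal P$ of dimension at most $2m-2$ such that $\Gamma_P$ is finite for all $P\notin Y$.*

This lets us replace a randomized learner by a deterministic object.

**Definition 8** *A **rule** is a continuous map $T:\mathcal P\setminus Y\to\mathbf R^X$ with $T(P)\in\Gamma_P$ that is bounded on $K\setminus Y$ for every compact $K\subset\mathcal P$.*

**Lemma 9** *There are finitely many rules $T_1,\dots,T_k$, and all are definable. If a calibrated learner has thin $Z$, then there are indices $j(N)$ such that, for every $P\notin Y\cup Z$ and $\epsilon>0$,*
$$\Pr\nolimits_P\big(|\hat\theta_N-T_{j(N)}(P)|\le\epsilon\big)>\tfrac12\quad\text{for all large }N. \tag{1}$$

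The index may depend on the sample size, but it does not depend on the problem or the data.

## 5 RULES USE FIXED FEATURES

Fix a rule $T$, and write $T_x$ for its coordinates. Its **value** is $V(P)=L_P(T(P))$, and its **class** $C$ is the closure of its range.

Let $\delta_x(u)=(e_x,\mu(u)e_x)$ be one unit of data at $x$ with mean label $\mu(u)$. The smallest possible loss on this unit is $\varphi(u)=\ell(\mu(u),u)$, attained only by the output $u$. Put $\Delta(z)=\sum_x\delta_x(z_x)$ and $H(Q)=\min_{\theta\in\mathbf R^X}L_Q(\theta)$.

**Lemma 10 (Self-labeling)** *$V$ extends continuously to $\mathcal P$, and:*

1. *$V(P+Q)\ge V(P)+H(Q)$ for all $P,Q\in\mathcal P$;*
2. *equality holds when $P\notin Y$ and $Q=t\Delta(T(P))$ with $t>0$.*

In each pair of variables $(a_x,s_x)$, the value solves the Hamilton–Jacobi equation $\partial_aV=A(-\partial_sV)$ away from $Y$. Lemma 10 is a rigidity statement of the kind known for the eikonal and Burgers equations with small singular sets [5, 1]. We prove it directly. It turns stationarity into optimality.

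**Lemma 11** *For every $P\in\mathcal P$, the loss $L_P$ has a unique minimizer on $C$. This minimizer is continuous in $P$ and equals $T(P)$ for $P\notin Y$.*

We henceforth regard $T$ as defined on all of $\mathcal P$. The next property is convexity in the sense of Fan [14].

**Lemma 12** *$C$ is **closed under mixing**: for $c_0,c_1\in C$ and $t\in[0,1]$ there is a $c_t\in C$ with*
$$\ell(y,c_{t,x})\le(1-t)\,\ell(y,c_{0,x})+t\,\ell(y,c_{1,x})\qquad\text{for all }x\in X,\ y\in I. \tag{2}$$

**Lemma 13** *For every $\theta$ in a dense, relatively open subset of $C$, there is a linear space $E\subseteq\mathbf R^X$ of dimension at most $p$ with the following property. Each $c\in C$ has a $v\in E$ such that*
$$(\mu(\theta_x)-y)\,v_x\le\ell(y,c_x)-\ell(y,\theta_x)\qquad\text{for all }x\in X,\ y\in I. \tag{3}$$
*If $\theta=F(w)$, then $E$ lies in the column space of every $J\in\mathcal J(w)$.*

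These lemmas give our main result.

**Theorem 14** *Every tame family with $p$ parameters has finitely many closed classes $C_1,\dots,C_k\subseteq\mathbf R^X$, depending only on the family and the loss, with the following properties.*

1. *Each $C_j$ is closed under mixing, and each $L_P$ has a unique minimizer $T_j(P)$ on it. Minimizing the training loss over $C_j$ is a calibrated learner that is repeatable everywhere.*
2. *Every calibrated learner with thin $Z$ is asymptotically one of these learners, in the sense of (1).*
3. *For every $\theta$ in a dense, relatively open subset of $C_j$, there is a feature space $E$ of dimension at most $p$ such that each $c\in C_j$ has a $v\in E$ with*
$$\operatorname{sign}(c_x-\theta_x)=\operatorname{sign}(v_x)\quad\text{for all }x\in X. \tag{4}$$
*For least squares, $C_j$ is convex and $C_j\subseteq\theta+E$. If a network computes $\theta$, then its generated features span a space containing $E$.*

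If the learner's weights stay bounded on compact sets of problems, then $\theta$ can be taken to be a limit of its own networks. Indeed, for an index $j$ that occurs infinitely often, such limits include all $T_j(P)$ with $P\notin Y\cup Z$, and these are dense in $C_j$.

This is a converse to the holographic representation of [20]. There, a network's generated features reproduce that network on its own training data. Here, repeatability forces the generated features of one network to account for what the learner does on *every* problem outside $Y\cup Z$. The class does not even depend on the distribution of the instances, so unsupervised adaptation of the features is excluded too.

## 6 APPLICATION TO DEEP NETWORKS

For least squares, Theorem 14 transfers lower bounds for fixed features directly. For example, by Bessel's inequality, the average squared distance from $q$ orthonormal targets to $C_j$ is at least $1-(p+1)/q$. In the rest of this section we consider logistic regression.

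**Definition 15** *A learner **can be taught** $h\in\{-1,1\}^X$ if for every $B$ there is a nonempty open set of problems on each of which, with probability tending to one, $h_x\hat\theta_{N,x}\ge B$ for all $x$.*

This asks only that some robust choice of training distribution leads to confident and correct predictions. The **sign rank** of a nonempty class $\mathcal H\subseteq\{-1,1\}^X$ is the least dimension of a linear subspace of $\mathbf R^X$ that contains a vector with sign pattern $h$ for every $h\in\mathcal H$.

**Theorem 16** *The sign rank of $\mathcal H$ is the least $p$ for which some tame family with $p$ parameters has a calibrated learner that has thin $Z$ and can be taught every $h\in\mathcal H$. The same holds if $Z$ is required to be empty.*

Thus depth saves no parameters at all over logistic regression. The parities on $\{0,1\}^d$ have sign rank at least $2^{d/2}$ [15], although a relu network with $d+1$ hidden units can represent every multiple of each of them.

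The obstruction also appears when a single example changes, as in uniform stability [4]. Call a deterministic learner *calibrated on every sample* if, for each compact $K$, its outputs on samples with $\hat P\in K$ are uniformly bounded and $\epsilon_N$-calibrated on $\hat P$, where $\epsilon_N\to0$.

**Theorem 17** *Suppose a deterministic learner is calibrated on every sample and can be taught every member of a class with sign rank greater than $p$. Then there are $\beta>0$ and a compact $K\subset\mathcal P$ with the following property. For every large $N$, some two samples of size $N$ have empirical problems in $K$, differ in one example, and give outputs at distance at least $\beta$.*

Neither calibration nor repeatability can be dropped, and the constant $1/2$ in Definition 4 cannot be lowered.

**Theorem 18** *There is a polynomial family with $d+2$ parameters and two learners, each of which can be taught every parity on $\{0,1\}^d$, such that:*

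1. *the first is repeatable everywhere;*
2. *the second is calibrated and satisfies Definition 4 everywhere with any constant smaller than $1/2$ in place of $1/2$.*

## 7 REGULARIZATION

Let $R\ge0$ be a convex regularizer, definable in the same structure as $F$. Assume there is a constant $c$ with $(1+|w|)|g|\le c(1+R(w))$ for all $g\in\partial R(w)$. The L1, squared L2 and group lasso penalties qualify. Call $w$ *$\kappa$-stationary for $P$* if $J^\top r_P(F(w))+\kappa g=0$ for some $J\in\mathcal J(w)$ and $g\in\partial R(w)$.

Adding a fixed penalty to the summed loss, as in [20], corresponds to $\kappa=1/N$. The weights may then grow with $N$, so calibration is not immediate.

**Theorem 19** *For every compact $K\subset\mathcal P$ and all $B,\epsilon>0$ there is a $\kappa_0>0$ with the following property. If $0<\kappa\le\kappa_0$, $w$ is $\kappa$-stationary for some $P\in K$, and $|F(w)|\le B$, then $F(w)$ is $\epsilon$-calibrated on $P$.*

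Our results therefore cover stationary points under any such penalty whose strength per example tends to zero, with no bound on the weights.

## 8 CONCLUSION

We have characterized the large-sample limits of learners that are both calibrated and repeatable. Each minimizes the loss over a fixed class that is closed under mixing and governed by at most $p$ features. A learner that adapts its features beyond this must remain uncalibrated, enlarge its architecture, or accept a separating set of distributions at which retraining is not repeatable.

The results concern scalar outputs and are asymptotic in the sample size. We give no explicit lower bound on the size of the disagreement. Finding one for specific architectures remains open.

## A STANDARD FACTS

We use the following properties of o-minimal structures [12]. Definable subsets of $\mathbf R$ are finite unions of points and intervals. Definable functions of one variable are piecewise $C^1$ and monotone. A definable family of nonempty sets has a definable selection. Definable sets and maps admit finite $C^1$ cell decompositions. Dimension is unchanged by closure, is not increased by definable maps, and adds over fibers of constant dimension.

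We also use two stratification theorems.

**(S1)** [3] There is a finite partition of $\mathbf R^p$ into definable $C^1$ manifolds $S$ on which $F$ is $C^1$, such that $Jv=D(F|_S)(w)v$ for all $w\in S$, $J\in\mathcal J(w)$ and $v$ tangent to $S$ at $w$. Hence, along a definable curve, $\frac d{dt}F(w(t))=J\dot w(t)$ for all $J\in\mathcal J(w(t))$, except at finitely many $t$. The same applies to $R$.

**(S2)** [12, 16] This partition can be refined, and $\mathbf R^X$ partitioned into finitely many definable $C^1$ manifolds called strata, so that three things hold. The map $F$ sends each piece submersively onto a stratum. The closure of $F(\mathbf R^p)$ is a union of strata. The closure of each stratum adds only strata of lower dimension.

Finally, let $W\subset\mathbf R^{2m}$ have zero $(2m-1)$-dimensional Hausdorff measure, as a definable set of dimension at most $2m-2$ does. By orthogonal projection, almost every translate of a given segment misses $W$. By radial projection, any two points outside $W$ are both joined to almost every third point by segments missing $W$. So $W$ is thin. By chaining balls, removing $W$ from a connected open set leaves it connected.

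## B PROOFS FOR SECTION 4

**Proof of Lemma 6.** Put $r(t)=r_{P(t)}(\theta(t))$. By the chain rule, we must show that $\langle r,\dot\theta\rangle=0$. Suppose not, and restrict $t$ to an interval on which this continuous function has a fixed nonzero sign.

For $\rho\ge1$, consider triples $(Q,w,J)$ with $Q\in\mathcal P$, $|w|\le\rho$ and $J\in\mathcal J(w)$. Define the error of a triple as
$$e=|Q-P(t)|+|F(w)-\theta(t)|+\rho\,|J^\top r_Q(F(w))| .$$

For fixed $t$, the infimum of $e$ tends to zero as $\rho\to\infty$. To see this, take witnesses for Definition 2 with $\epsilon\to0$. If their weights have a bounded subsequence, a limiting triple has zero error, because $\mathcal J$ is locally bounded with closed graph. Otherwise, taking $\rho=|w|$ shows that the lower limit is zero. A definable function of $\rho$ has a limit, so the limit is zero.

Choose triples definably in $(t,\rho)$ with error within $1/\rho$ of the infimum, and put $\psi=F(w)$. By cell decomposition, there is a strip $[t_1,t_2]\times[\rho_0,\infty)$, with $t_1<t_2$, on which $e$ and all coordinates of $w$ and $\psi$ are $C^1$ and monotone in $t$. Monotonicity has three consequences: $e\to0$ uniformly in $t$, the curve $w(\cdot,\rho)$ has length at most $2p\rho$, and the curves $\psi(\cdot,\rho)$ have bounded length for large $\rho$. By (S1),
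$$\Big|\int_{t_1}^{t_2}\langle r_Q(\psi),\partial_t\psi\rangle\,dt\Big|=\Big|\int_{t_1}^{t_2}\langle J^\top r_Q(\psi),\partial_tw\rangle\,dt\Big|\le 2p\max_te\to0 .$$

Since $r_Q(\psi)\to r$ uniformly and the lengths are bounded, $\int\langle r,\partial_t\psi\rangle\,dt\to0$. Integrating by parts and using $\psi\to\theta$ uniformly gives $\int_{t_1}^{t_2}\langle r,\dot\theta\rangle\,dt=0$, a contradiction. ∎

**Proof of Lemma 7.** The fiber $\Gamma_P$ is infinite exactly when one of its coordinate projections contains an interval. The set $Y_0$ of such $P$ is therefore definable. Suppose $\dim Y_0\ge2m-1$.

Then for some $x$ there is a definable $C^1$ immersion $\xi\mapsto P(\xi)$ of an open box in $\mathbf R^{2m-1}$ such that the $x$-projection of every $\Gamma_{P(\xi)}$ contains an interval. The pairs $(\xi,u)$ with $u$ in this projection form a set of dimension $2m$. By definable choice and cell decomposition, on some open box of such pairs there is a definable $C^1$ map with
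$$\theta(\xi,u)\in\Gamma_{P(\xi)},\qquad\theta_x(\xi,u)=u .$$

Lemma 6 in the $u$ direction shows that $L_{P(\xi)}(\theta(\xi,u))$ is a function $f(\xi)$ of $\xi$ alone. In the other directions it gives
$$\langle\partial_iP(\xi),\lambda(\theta(\xi,u))\rangle=\partial_if(\xi),\qquad i=1,\dots,2m-1 .$$
For fixed $\xi$, these independent equations confine $\lambda(\theta(\xi,u))$ to a line in $\mathbf R^{2m}$. But two of its coordinates are $(A(u),-u)$, which trace a strictly convex arc. This is a contradiction. Take $Y$ to be the closure of $Y_0$ in $\mathcal P$. ∎

**Proof of Lemma 9.** Decompose the part of $\Gamma$ over $\mathcal P\setminus Y$ into cells. Its fibers are finite, so over each base cell it consists of finitely many disjoint graphs of continuous definable maps. Base cells are connected, so a rule follows a single graph over each. Hence the rules are definable and finite in number.

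Now consider the learner, and let $D=\mathcal P\setminus(Y\cup Z)$. This set is dense.

*Step 1: a majority output.* We use connectedness of the space of distributions, in the spirit of [7, 11]. Fix $P\in D$, and take $\epsilon>0$ with $6\epsilon$ less than every distance between distinct points of $\Gamma_P$.

By compactness, for small $\eta$, any model of norm at most $B$ that is $\eta$-calibrated on a problem within $\eta$ of $P$ lies within $\epsilon$ of $\Gamma_P$. So there are a ball $U$ around $P$ and an $N_0$ such that, for all $Q\in U$ and $N\ge N_0$, both of the following hold under $Q$:

- the output is within $\epsilon$ of $\Gamma_P$ with probability greater than $1/2$;
- some closed ball of radius $\epsilon$ contains the output with probability greater than $1/2$.

The second statement follows from Definition 4 by conditioning on one run. The two events intersect, so some $\theta\in\Gamma_P$ satisfies
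$$\Pr\nolimits_Q(|\hat\theta_N-\theta|\le3\epsilon)>\tfrac12. \tag{5}$$

For fixed $N$, the law of the sample is continuous in $Q$ in total variation. The sets of $Q\in U$ satisfying (5) for the various $\theta\in\Gamma_P$ are therefore open. They are disjoint and cover $U$, so one $\theta$ serves all of $U$.

Two admissible values of $\epsilon$ give the same $\theta$ for large $N$, again because majority events intersect. Call this point $\theta_N(P)$. For the same reason, each $Q\in U\cap D$ satisfies
$$|\theta_N(Q)-\theta_N(P)|\le4\epsilon\quad\text{for all large }N. \tag{6}$$

*Step 2: subsequences converge to rules.* From any infinite set of sample sizes, extract a subsequence along which $\theta_N(Q)$ is eventually constant for each $Q$ in a countable dense subset of $D$. By (6) and the finiteness of $\Gamma_P$, the point $\theta_N(P)$ is then eventually constant for every $P\in D$. Call its eventual value $T(P)$. By (6), $T$ is continuous on $D$. By Definition 3, it is bounded on $K\cap D$ for each compact $K$.

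Let $P\notin Y$, and let $U$ be a small ball around $P$ that misses $Y$. Since $\Gamma$ is closed and $T$ is locally bounded, $T(U\cap D)$ lies in an arbitrarily small neighborhood of the finite set $\Gamma_P$. The set $U\cap D=U\setminus Z$ is connected, so its image lies near a single point of $\Gamma_P$. Hence $T$ has a limit at $P$, and these limits extend $T$ to a rule.

*Step 3: the indices.* Distinct rules differ somewhere on the dense set $D$, so some finite $D_0\subset D$ distinguishes all of them. For all large $N$, the map $\theta_N$ agrees on $D_0$ with a unique rule $T_{j(N)}$. Otherwise, Step 2 applied to the exceptional $N$ would give a contradiction. The same argument on $D_0\cup\{P\}$ shows that $\theta_N(P)=T_{j(N)}(P)$ for all large $N$, for each $P\in D$. Now (5) gives (1). ∎

## C PROOFS FOR SECTION 5

**Proof of Lemma 10.** *Step 1: the lower bound.* Along a segment in $\mathcal P\setminus Y$, the rule is continuous and piecewise $C^1$. Lemma 6 therefore shows that $V$ is $C^1$ on $\mathcal P\setminus Y$, with
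$$\nabla V=\lambda(T). \tag{7}$$
This gradient is bounded on $K\setminus Y$ for compact $K$, and almost every translate of a segment misses $Y$. So $V$ extends to a locally Lipschitz function on $\mathcal P$, which is definable.

The derivative of $V$ in direction $\delta_x(u)$ is $\ell(\mu(u),T_x)\ge\varphi(u)$. Integrating along segments that miss $Y$, and then using continuity, gives
$$V(P+t\delta_x(u))\ge V(P)+t\varphi(u)\qquad(P\in\mathcal P,\ t\ge0). \tag{8}$$
Every $Q\in\mathcal P$ has the form $\sum_xa_x\delta_x(z_x)$, with $H(Q)=\sum_xa_x\varphi(z_x)$. Part 1 follows.

*Step 2: equality at one instance.* Fix $x$. Suppose that $P\notin Y$, and that the plane through $P$ in which only $(a_x,s_x)$ vary meets $Y$ in a finite set. Such $P$ are dense, because $\dim Y\le2m-2$ and the planes are indexed by $\mathbf R^{2m-2}$. Put $u_0=T_x(P)$ and
$$g(t,u)=V(P+t\delta_x(u))-V(P)-t\varphi(u),\qquad G(t)=\min_{|u-u_0|\le1}g(t,u).$$

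By (8), $g$ is nonnegative and nondecreasing in $t$. By (7), as $t\downarrow0$,
$$g(t,u)/t\to\ell(\mu(u),u_0)-\varphi(u) \tag{9}$$
uniformly for $|u-u_0|\le1$. The limit vanishes only at $u_0$. Thus $g(t,u)>0$ whenever $t>0$ and $u\ne u_0$.

We claim that $G\equiv0$. Otherwise, let $t_0$ be the largest zero of the continuous nondecreasing function $G$. For $t$ slightly above $t_0$, the endpoints $u_0\pm1$ are not minimizers. This follows from (9) if $t_0=0$, and from $g(t_0,u_0\pm1)>0=G(t_0)$ if $t_0>0$.

Choose a minimizer $u(t)$ definably. On some interval $(t_0,t_1)$ it is interior and $C^1$. The points $P+t\delta_x(u(t))$ are distinct and lie in our plane, so after shrinking the interval they avoid $Y$. At these points, (7) and $\varphi'(u)=-u\mu'(u)$ give
$$\partial_ug=t\mu'(u)\,(u-T_x),\qquad\partial_tg=\ell(\mu(u),T_x)-\varphi(u).$$
The first derivative vanishes at an interior minimizer. So $T_x=u(t)$, and the second vanishes too. Thus $G'=0$ on $(t_0,t_1)$, contradicting the choice of $t_0$.

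Hence $G\equiv0$, and so $g(t,u_0)=0$ for all $t$. Now approximate an arbitrary $P\in\mathcal P$ by problems of the kind just treated, and take a limit point $u$ of their outputs at $x$. We conclude that for every $P$ and $x$ there is a $u$ for which (8) is an equality for all $t\ge0$.

*Step 3: equality at all instances.* Fix $P\notin Y$ and $t>0$. Apply Step 2 to the instances one after another, to obtain $z$ with
$$V(P+t\Delta(z))=V(P)+t\sum_x\varphi(z_x).$$
We can reach the same endpoint by first adding $\tau\delta_x(z_x)$, for any $x$ and $0\le\tau\le t$, and then adding the rest. Every step obeys (8) and the total is an equality, so every step is an equality. Differentiating the first step at $\tau=0$ gives $\ell(\mu(z_x),T_x(P))=\varphi(z_x)$. Hence $z=T(P)$, which proves part 2. ∎

**Proof of Lemma 11.** *Optimality.* Let $P\notin Y$, $z=T(P)$ and $P'\in\mathcal P$. For large $t$, the vector $P-P'+t\Delta(z)$ lies in the open cone $\mathcal P$. Lemma 10 gives
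$$V(P)+tH(\Delta(z))=V(P+t\Delta(z))\ge V(P')+H\big(P-P'+t\Delta(z)\big).$$
The function $H$ is smooth and homogeneous of degree one, with $\nabla H(\Delta(z))=\lambda(z)$. Letting $t\to\infty$ yields $V(P)\ge V(P')+\langle P-P',\lambda(z)\rangle$. Since $V(P)=\langle P,\lambda(z)\rangle$, this says that $V(P')\le L_{P'}(z)$.

The inequality extends to all $z\in C$. Equality is attained at $T(P')$ if $P'\notin Y$, and at a limit of nearby values of $T$ otherwise. So
$$V(P')=\min_{c\in C}L_{P'}(c)\qquad\text{for all }P'\in\mathcal P .$$
The set of minimizers is locally bounded and has closed graph in $P'$.

*Uniqueness.* Suppose $c$ and $c'$ both minimize $L_P$ on $C$, with $c_x<u<c'_x$ for some $x$ and $u$. For small $\rho>0$, consider the half circle of problems
$$P(\alpha,\sigma)=P+(\alpha e_x,\sigma e_x),\qquad\alpha\le0,\quad\alpha^2+\sigma^2=\rho^2 .$$
On it, $L_{P(\alpha,\sigma)}(b)=L_P(b)+q(b_x)$, where $q(t)=\alpha A(t)-\sigma t$. The function $q$ is strictly concave or strictly monotone, so $q(u)>\min\{q(c_x),q(c'_x)\}$. Therefore no minimizer $b$ for a problem on the half circle has $b_x=u$.

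At the end $(0,\rho)$, comparison with $c'$ shows that every minimizer has $b_x\ge c'_x>u$. At the end $(0,-\rho)$, comparison with $c$ gives $b_x\le c_x<u$.

By compactness, the value $u$ is still omitted throughout a connected open neighborhood $U$ of the half circle, and the strict inequalities persist near its ends. Then $T_x$ is continuous on the connected set $U\setminus Y$, takes values on both sides of $u$, and omits $u$. This is impossible.

The minimizer is therefore unique. It is continuous because it is locally bounded and has closed graph. ∎

**Proof of Lemma 12.** By Lemma 11,
$$\langle Q-P,\lambda(T(Q))\rangle\le V(Q)-V(P)\le\langle Q-P,\lambda(T(P))\rangle,$$
so (7) holds on all of $\mathcal P$. Put $\xi=(1-t)\lambda(c_0)+t\lambda(c_1)$. Then $V(Q)\le\langle Q,\xi\rangle$ for every $Q$.

Exhaust $\mathcal P$ by increasing nonempty compact convex sets $K_i$, and let $P_i$ maximize $V-\langle\cdot,\xi\rangle$ on $K_i$. For $Q\in K_i$, the first-order condition gives
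$$\langle Q,\lambda(T(P_i))-\xi\rangle\le\langle P_i,\lambda(T(P_i))-\xi\rangle=V(P_i)-\langle P_i,\xi\rangle\le0 .$$
Fixing one $Q\in K_1$ shows that the models $T(P_i)$ are bounded. A limit point $c_t\in C$ satisfies $L_Q(c_t)\le\langle Q,\xi\rangle$ for all $Q\in\mathcal P$. Letting $Q\to(e_x,ye_x)$ gives (2). ∎

**Proof of Lemma 13.** Take the strata of (S2). Since $C$ lies in the closure of $F(\mathbf R^p)$, every stratum meeting $C$ has dimension at most $p$.

Call $\theta\in C$ *regular* if, near $\theta$, the set $C$ is contained in the stratum $\Sigma$ of $\theta$. Regular points form a relatively open set. They are also dense. Given an open set $O$ meeting $C$, choose $\theta\in C\cap O$ in a stratum of the largest possible dimension. This point is not in the closure of any other stratum meeting $C\cap O$, so it is regular.

Let $\theta$ be regular, and let $E$ be the tangent space of $\Sigma$ at $\theta$. Given $c\in C$, apply Lemma 12 with $c_0=\theta$ and $c_1=c$, and put $v^t=(c_t-\theta)/t$. Convexity of $\ell(y,\cdot)$ and (2) give
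$$(\mu(\theta_x)-y)\,v^t_x\le\frac{\ell(y,c_{t,x})-\ell(y,\theta_x)}{t}\le\ell(y,c_x)-\ell(y,\theta_x).$$
Taking one $y$ on each side of $\mu(\theta_x)$ shows that $v^t$ is bounded. Thus $c_t\to\theta$ as $t\downarrow0$, and $c_t\in\Sigma$ for small $t$. Any limit point $v$ of $v^t$ lies in $E$ and satisfies (3).

Finally, suppose $\theta=F(w)$. By (S2), the piece $S$ containing $w$ maps submersively onto $\Sigma$. By (S1), every $J\in\mathcal J(w)$ maps the tangent space of $S$ at $w$ onto $E$. ∎

**Proof of Theorem 14.** Let $C_j$ be the class of the rule $T_j$. The first sentence of part 1 is Lemmas 11 and 12. The extended map $T_j$ is continuous and has its graph in the closed set $\Gamma$. So the learner that returns $T_j(\hat P)$, and any fixed model when $\hat P\notin\mathcal P$, is calibrated and repeatable everywhere. Part 2 is Lemma 9.

For part 3, use Lemma 13. If $c_x\ne\theta_x$, take $y=\mu(c_x)$ in (3). The right side is negative, so $v_x$ has the sign of $c_x-\theta_x$. If $c_x=\theta_x$, the right side is zero for all $y$, so $v_x=0$. This proves (4).

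For least squares, $I=\mathbf R$, and both sides of (2) and (3) are affine in $y$. Their slopes must therefore agree. This gives $c_t=(1-t)c_0+tc_1$ and $v=c-\theta$. ∎

## D PROOFS FOR SECTIONS 6 AND 7

**Proof of Theorem 16.** Take a learner as in the statement. Choose an index $j$ that occurs infinitely often in (1), and take $\theta$ and $E$ from part 3 of Theorem 14.

Given $h\in\mathcal H$, apply Definition 15 with $B=|\theta|+2$, and choose $P\notin Y\cup Z$ in the resulting open set. By (1) with $\epsilon=1$, the model $c=T_j(P)$ satisfies $h_xc_x\ge B-1>|\theta_x|$ for all $x$. So $c-\theta$ has sign pattern $h$. By (4), so does some $v\in E$. The sign rank is therefore at most $\dim E\le p$.

Conversely, take a space $E$ that attains the sign rank, and run logistic regression on a basis of $E$. The minimizer $T(P)$ is unique and continuous in $P$, so this learner is calibrated and repeatable everywhere.

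Given $h\in\mathcal H$, choose $v\in E$ with sign pattern $h$. Fix the weights $a_x$, and let the mean labels tend to $(1+h_x)/2$. Comparison with large multiples of $v$ shows that the minimum loss tends to zero. This forces $h_xT_x(P)\to\infty$ for every $x$. By continuity, for each $B$ there is a nonempty open set on which all these margins exceed $B+1$. So the learner can be taught $h$. ∎

**Proof of Theorem 17.** Suppose the conclusion fails. Take increasing compact sets $K_i$ whose interiors cover $\mathcal P$. There are sizes $N_i\to\infty$ such that changing one example changes the output by at most $1/i$, whenever both empirical problems lie in $K_i$. Restrict to these sizes. The learner is calibrated, and we show that it is repeatable wherever $\Gamma_P$ is finite.

Rescaling $P$ changes neither $\Gamma_P$ nor the sampling distribution, so assume its total weight is one. Take $\epsilon$ less than a third of every distance between distinct points of $\Gamma_P$. As in Lemma 9, there is a compact neighborhood $U$ of $P$ such that, for large $i$, every sample with $\hat P\in U$ gives an output within $\epsilon$ of $\Gamma_P$.

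Draw two independent samples from a problem $Q$ sufficiently near $P$. Turn the first into the second one example at a time. Each of the $N_i+1$ samples along the way is itself an i.i.d. sample from $Q$. By Hoeffding's inequality and a union bound, all their empirical problems lie in $U$ with probability tending to one, uniformly in $Q$.

On this event consecutive outputs differ by at most $1/i<\epsilon$, so all are near the same point of $\Gamma_P$. The first and last are then within $2\epsilon$. Thus $Z\subseteq Y$ is thin, contradicting Theorem 16. ∎

**Proof of Theorem 18.** Let $\sigma(t)=3t^2-2t^3$, and define
$$F_x(w)=w_{d+1}w_{d+2}\prod_{i=1}^d\big(1-2x_i\sigma(w_i)\big),\qquad x\in\{0,1\}^d .$$
When $w_1,\dots,w_d\in\{0,1\}$, the product is a parity $h$, and every parity arises in this way. Since $\sigma'(0)=\sigma'(1)=0$, every generated feature at such a point is a multiple of $h$. Hence the best multiple $b_h(P)h$ of any parity is exactly calibrated on $P$. So is the zero model, by taking $w_{d+1}=w_{d+2}=0$.

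Put $z_x=\mu^{-1}(s_x/a_x)$ and $q_h(P)=\min_xh_xz_x$. At most one parity has $q_h(P)>0$. The number $\mu(b_h(P))$ is the weighted average of the numbers $\mu(h_xz_x)$. So $b_h$ is continuous and $b_h\ge q_h$. Both learners return zero if $\hat P\notin\mathcal P$.

The first learner returns $\sum_h\max\{q_h(\hat P),0\}\,h$. This model belongs to the family and is continuous in $\hat P$, so the learner is repeatable everywhere.

The second returns $b_h(\hat P)h$ if some $h$ has $q_h(\hat P)>1$, and zero otherwise. It is calibrated. For problems close enough to any given $P$, its output lies within $\epsilon/2$ of one of at most two fixed models, with probability tending to one uniformly. Two runs therefore agree to within $\epsilon$ with probability at least $1/2-o(1)$.

Both learners can be taught $h$, using the open sets $\{q_h>\max(B,1)\}$. ∎

**Proof of Theorem 19.** Enlarge $K$ to a finite union of closed balls in $\mathcal P$, so that it is definable. At a $\kappa$-stationary point,
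$$(1+|w|)\,|J^\top r_P(F(w))|\le c\kappa\,(1+R(w)).$$
It therefore suffices to show that $\kappa R(w)\to0$ as $\kappa\downarrow0$, uniformly over the pairs $(P,w)$ in the statement.

Suppose not. Then for some $\eta>0$, the definable set of $\kappa$ that admit such a pair with $\kappa R(w)\ge\eta$ accumulates at zero. It therefore contains an interval $(0,\kappa_1]$. Choose $P(\kappa)$ and $w(\kappa)$ definably. Shrink $\kappa_1$ so that these maps, $F(w(\kappa))$ and $R(w(\kappa))$ are $C^1$, and the coordinates of $P(\kappa)$ are monotone. Put
$$f(\kappa)=L_{P(\kappa)}(F(w(\kappa)))+\kappa R(w(\kappa)).$$

By (S1) and stationarity, at all but finitely many $\kappa$,
$$f'(\kappa)=\langle\dot P,\lambda(F(w))\rangle+R(w)\ge\eta/\kappa-M|\dot P|,$$
where $M$ bounds $|\lambda(\theta)|$ for $|\theta|\le B$. The curve $P(\kappa)$ has finite length, so integration gives $f(\kappa)\to-\infty$ as $\kappa\downarrow0$. But $R\ge0$, and $L_P(\theta)$ is bounded for $P\in K$ and $|\theta|\le B$. This is a contradiction. ∎
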